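\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bino}{\operatorname{Binom}}

\begin{document}
\title{Balls and Bins -- A Short Proof of the $k$-Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Schulte-Geers and Waggoner showed that if $m$ balls land in bins independently with a common distribution $p$, then the chance that some bin holds at least $k$ balls lies between $\Pr[\bino(m,\|p\|_k)\geq k]$ and $\binom{m}{k}\|p\|_k^k$.
  The upper bound is a union bound.
  This note gives a short proof of the lower bound by comparing the balls, one throw at a time, with a coin of bias $\|p\|_k$.
  It needs no binomial identities, generating functions, or reduction to two bins.
\end{abstract}

\section{Introduction}
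Balls are thrown one after another into $n$ bins.
The throws are independent, and each lands in bin $i$ with probability $p_i$.
For an integer $k\geq 1$, call a bin \emph{full} once it holds at least $k$ balls.
Two random variables describe how soon a bin fills:
\begin{itemize}
  \item $B_m$, the largest number of balls in any one bin after $m$ throws; and
  \item $T_k$, the first throw after which some bin is full.
\end{itemize}
The events $\{B_m\geq k\}$ and $\{T_k\leq m\}$ coincide.
\citet{sw2022} bounded their probability from both sides in terms of $\|p\|_k=(\sum_i p_i^k)^{1/k}$, and deduced concentration bounds for $B_m$ and $T_k$.
The purpose of this note is to simplify the proof of their main theorem.

\subsection{Results}
Write $\bino(m,\alpha)$ for the number of heads in $m$ independent flips of a coin with heads probability $\alpha$.

\begin{thm}[{\citealp[Theorem 1]{sw2022}}] \label{thm:main}
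  For all integers $m\geq 0$ and $n,k\geq 1$, and every probability distribution $p$ on $n$ bins, independent throws from $p$ satisfy
  \[ \Pr[\bino(m,\|p\|_k)\geq k] ~\leq~ \Pr[B_m\geq k] ~\leq~ \binom{m}{k}\|p\|_k^k . \]
\end{thm}

Section \ref{sec:upper} recalls the argument for the upper bound, and Section \ref{sec:lower} gives the new proof of the lower bound.
The idea is that, given that no bin is full yet, the next ball is at least as likely to fill one as a coin of bias $\|p\|_k$, still short of $k$ heads, is to show its $k$th head.
Section \ref{sec:general} notes that the same proof covers subsets of bins and countably many bins, and that it gives a conditional strengthening of the lower bound.

\subsection{Related work}
The proof of the lower bound in \citet{sw2022} has four stages.
It rewrites binomial tails by a negative binomial identity.
It then settles the case of two bins, by separating ranges of $m$ and comparing two sums term by term.
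Next, a conditioning argument transfers this case to a pair of bins among $n$.
Finally, an induction merges the bins one by one through a sequence of modified distributions.
The proof below uses none of these stages: it keeps $p$ fixed, proves one inequality for a single bin by Bayes' rule, and sums over the bins.

Those authors describe their proof as based on a more concise generating-function argument \citep{esg2021}, which we know only through their description.
They credit the case $k=2$ of the lower bound to \citet{wiener2005}, whose approach is to find the extremal distributions.
A broader treatment of $T_k$ by generating functions is given by \citet{sg2014}.

The tools used here are standard.
Multiplying the chances of surviving successive throws is the textbook solution of the birthday problem, and comparing two waiting times in this way is known as the hazard rate order \citep[Section 1.B]{ss2007}.
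The first inequality in (\ref{eqn:bayes}) below is an elementary instance of the negative dependence of bin loads \citep{mallows1968,dr1998}.
What this note adds is to pair it with the opposite inequality for a bin enlarged to probability $\|p\|_k$.
No result from these works is assumed.

\section{Upper bound} \label{sec:upper}
This half is the first-moment argument of \citet{sw2022}, included for completeness.

\begin{prop} \label{prop:upper}
  In the setting of Theorem \ref{thm:main}, $\Pr[B_m\geq k]\leq\binom{m}{k}\|p\|_k^k$.
\end{prop}
\begin{proof}
  Any $k$ specified balls share a bin with probability $\sum_i p_i^k$.
  Take a union bound over the $\binom{m}{k}$ choices of these balls.
\end{proof}

\section{Lower bound} \label{sec:lower}
Put $q=\|p\|_k$, so that $p_i\leq q\leq 1$ for every $i$.
Let $X_m$ count the heads in the first $m$ flips of a coin with heads probability $q$.
After taking complements, the lower bound reads as follows.

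\begin{prop} \label{prop:lower}
  In the setting of Theorem \ref{thm:main}, $\Pr[B_m<k]\leq\Pr[X_m<k]$.
\end{prop}

If $q=1$, then $k=1$ or some $p_i=1$, and both sides equal $1$ for $m<k$ and $0$ for $m\geq k$.
So assume $q<1$, and discard all bins of probability zero.

A ball fills a bin when that bin already holds exactly $k-1$ balls.
We bound the chance that a given bin is in this state.

\begin{lemma} \label{lemma:one-short}
  Let $m\geq k-1$ and suppose $\Pr[B_m<k]>0$.
  Then the number $N_i$ of balls in bin $i$ after $m$ throws satisfies
  \[ \Pr[N_i=k-1\mid B_m<k] ~\geq~ \left(\frac{p_i}{q}\right)^{k-1}\Pr[X_m=k-1\mid X_m<k] . \]
\end{lemma}
\begin{proof}
  View the balls as independent uniform points of $[0,1]$, and the bins as disjoint intervals of lengths $p_1,\dots,p_n$.
  Choose an interval $J\subseteq[0,1]$ of length $q$ that contains bin $i$.
  The claim involves only the distribution of $X_m$, so we may take $X_m$ to be the number of balls in $J$.

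  Given $N_i=j$, where $0\leq j\leq k-1$, the other $m-j$ balls are independent and uniform outside bin $i$. In terms of these balls,
  \begin{itemize}
    \item $B_m<k$ says that no $k$ of them share a bin; and
    \item $X_m<k$ says that at least $m-k+1$ of them miss $J$.
  \end{itemize}
  Deleting a ball can only help the first condition and only hurt the second.
  Hence, on this range of $j$, the function $f(j)=\Pr[B_m<k\mid N_i=j]$ is nondecreasing and $g(j)=\Pr[X_m<k\mid N_i=j]$ is nonincreasing.
  Each of the two events forces $N_i<k$.
  With $\pi_j=\Pr[N_i=j]$, Bayes' rule therefore gives
  \begin{equation} \label{eqn:bayes}
  \begin{aligned}
    \Pr[N_i=k-1\mid B_m<k]
    &= \frac{\pi_{k-1}f(k-1)}{\sum_{j<k}\pi_j f(j)}
     ~\geq~ \frac{\pi_{k-1}}{\sum_{j<k}\pi_j} \\
    &\geq \frac{\pi_{k-1}g(k-1)}{\sum_{j<k}\pi_j g(j)}
     ~=~ \Pr[N_i=k-1\mid X_m<k] .
  \end{aligned}
  \end{equation}
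  Given $X_m<k$, the event $N_i=k-1$ means that $J$ holds exactly $k-1$ balls and all of them lie in bin $i$.
  Each ball in $J$ lies in bin $i$ independently with probability $p_i/q$.
  So the last term of (\ref{eqn:bayes}) equals $(p_i/q)^{k-1}\Pr[X_m=k-1\mid X_m<k]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
  Both sides equal $1$ for $m\leq k-1$.
  Suppose the claim holds for some $m\geq k-1$.
  We may assume $\Pr[B_m<k]>0$, since otherwise $\Pr[B_{m+1}<k]=0$.
  By Lemma \ref{lemma:one-short} and $\sum_i p_i^k=q^k$,
  \begin{equation} \label{eqn:hazard}
  \begin{aligned}
    \Pr[B_{m+1}\geq k\mid B_m<k]
    &= \sum_i p_i\Pr[N_i=k-1\mid B_m<k] \\
    &\geq q\,\Pr[X_m=k-1\mid X_m<k]
     ~=~ \Pr[X_{m+1}\geq k\mid X_m<k] .
  \end{aligned}
  \end{equation}
  Take complements and multiply by $\Pr[B_m<k]\leq\Pr[X_m<k]$.
  This gives the claim for $m+1$.
\end{proof}

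Propositions \ref{prop:upper} and \ref{prop:lower} together prove Theorem \ref{thm:main}.

\paragraph{Remark.}
The proof shows where the $k$-norm comes from.
Relative to the coin, bin $i$ pays a factor $p_i/q$ for each of the $k$ balls that fill it.
The norm is the value of $q$ for which the shares $(p_i/q)^k$ add up to one.

\section{Generalizations} \label{sec:general}

\paragraph{(1) Subsets of bins and countably many bins.}
Let $p$ be a distribution on finitely or countably many bins, and let $I$ be a set of bins with positive total probability.
Write $B_m^I$ for the maximum load among the bins in $I$, and put $q=(\sum_{i\in I}p_i^k)^{1/k}$.
Then
\[ \Pr[\bino(m,q)\geq k] ~\leq~ \Pr[B_m^I\geq k] ~\leq~ \binom{m}{k}q^k . \]
Indeed, Sections \ref{sec:upper} and \ref{sec:lower} apply as written when ``bin'' means ``bin in $I$'', because the intervals need not be finite in number or cover $[0,1]$.
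These extensions are due to \citet[Section 6]{sw2022}, who obtain them by a further multinomial calculation and a passage to the limit.

\paragraph{(2) The remaining waiting time.}
In the setting of Theorem \ref{thm:main}, let $W_k$ be the flip on which a coin of bias $q=\|p\|_k$ shows its $k$th head.
For all integers $m,\ell\geq 0$ with $\Pr[T_k>m]>0$,
\[ \Pr[T_k>m+\ell\mid T_k>m] ~\leq~ \Pr[W_k>m+\ell\mid W_k>m] . \]
The lower bound of Theorem \ref{thm:main} is the case $m=0$.
\begin{proof}
  The right side is defined, by Proposition \ref{prop:lower}.
  If $q=1$, then $T_k=W_k=k$.
  So assume that $q<1$ and that the left side is positive.
  For $m\leq t<m+\ell$ we have
  \[ \Pr[T_k>t+1\mid T_k>t] ~\leq~ \Pr[W_k>t+1\mid W_k>t] . \]
  For $t\geq k-1$ this is the complement of (\ref{eqn:hazard}), and for smaller $t$ both sides equal $1$.
  Multiply these inequalities over $t$.
\end{proof}

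\end{document}
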